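# A Direct Proof of the $2\log N$-Bit Gap for the Single-Antenna Gaussian Diamond Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian diamond network, a source reaches a destination only through $N$ parallel relays. For single-antenna nodes and fixed, known channel gains, Chern and Özgür proved that partial decode-and-forward comes within $2\log N$ bits of the cutset bound. Their proof, like the later one of Li and Kim, rests on the duality between broadcast (BC) and multiple access (MAC) channels and on Edmonds' polymatroid intersection theorem.

We prove the same theorem with neither tool. The powers and rates are given in closed form, and the only coding theorem needed is that for the point-to-point Gaussian channel. As a complement, we show that in the same setting noisy network coding with channel-dependent quantizers comes within $2\log N+1$ bits of the cutset bound.

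## I. Introduction

The capacity of a Gaussian relay network is rarely known exactly, so relaying strategies are commonly judged by their worst-case gap to the cutset bound. For arbitrary topologies, quantize-map-and-forward [1] and noisy network coding [2] guarantee a gap linear in the number of nodes. For the diamond network with $N$ relays and one antenna per node, Chern and Özgür [3] reduced the gap to $2\log N$ bits. Their strategy is partial decode-and-forward: the message is split into $N$ parts, and each relay decodes and forwards one part.

The analysis in [3] is less elementary than the strategy. BC–MAC duality [4] is used to place a polymatroid inside the broadcast capacity region. Edmonds' theorem [5] then shows that this polymatroid meets the multiple access region in a point of large sum rate. Neither the point nor the source powers that achieve it are identified. Can one simply write them down?

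We show that one can. Order the relays from weakest to strongest in the first hop. An explicit power allocation lets each relay decode an initial segment of the message, and a one-line identity gives the length of that segment. We then cut the message into consecutive pieces, sized for successive decoding at the destination. Relay $k$ knows the $k$th piece as long as that piece ends inside its segment. Up to $2\log N$ bits, this condition is the cutset inequality for the cut that puts the $k$ weakest relays with the destination.

Section II fixes the model and Section III states the results. Section IV contains the whole proof of the main theorem. Section V reuses its rates to treat noisy network coding.

### A. Related Work on the Diamond Network

The network is due to Schein and Gallager [6]. For two relays, Avestimehr, Diggavi and Tse [1] gave an explicit partial decode-and-forward scheme with a one-bit gap. Our picture of stronger relays seeing longer initial segments comes from their deterministic model and from Cover's superposition coding [7]. Sorting the relays to reduce the number of relevant cuts also appears in the work of Nazaroglu, Özgür and Fragouli [8].

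Besides [3], the closest work is that of Li and Kim [9]. In our complex-valued normalization, they lower the gap to $\log N$ with a different strategy, in which the relays transmit shared message parts coherently. Restricting to independent inputs, they obtain the expression (4) below as a lower bound on capacity [9, Proposition 2]. Their derivation uses duality, Edmonds' theorem, and the capacity region of the MAC with degraded message sets. The expression (4) is therefore theirs. Our contribution is to achieve it directly, with the strategy of [3] and without these three results.

Logarithmic gaps for quantizing relays were found independently in [3] and by Sengupta, Wang and Fragouli [10].

## II. Model

There are a source $s$, a destination $d$ and relays $\mathcal N=\{1,\dots,N\}$, each with one antenna. In each channel use,
$$
Y_i=h_{is}X_s+Z_i\quad(i\in\mathcal N),\qquad Y_d=\sum_{i=1}^N h_{id}X_i+Z .
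$$
The complex gains are arbitrary, fixed, and known to every node. The noises are i.i.d. circularly symmetric Gaussian, and each transmitter has an average power constraint. By absorbing the SNR into the gains, we take all noise variances and power constraints equal to $1$. Relays operate on blocks of length $T$, and logarithms are to base $2$.

The cutset upper bound on the capacity is
$$
\overline C=\sup\ \min_{\Lambda\subseteq\mathcal N} I(X_s,X_\Lambda;\,Y_d,Y_{\overline\Lambda}\mid X_{\overline\Lambda}), \tag{1}
$$
where $\overline\Lambda=\mathcal N\setminus\Lambda$ and the supremum is over joint input distributions that meet the power constraints.

### A. BC and MAC Channels

Let $W_1,\dots,W_N$ be independent messages of rates $R_1,\dots,R_N$. The region $\mathcal C_{BC}$ is the closure of the set of rate vectors at which the source can reliably deliver $W_k$ to relay $k$ for every $k$. The region $\mathcal C_{MAC}$ is defined likewise for delivering every $W_k$ from relay $k$ to the destination. As in [3], the partial decode-and-forward rate is
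$$
R_{PDF}=\max\Big\{\sum_k R_k:\ (R_1,\dots,R_N)\in\mathcal C_{BC}\cap\mathcal C_{MAC}\Big\}.
$$
We will not need a characterization of either region.

### B. Successive Cancellation

Both hops use the following standard fact [11, Sections 9.1 and 15.1]. Suppose a receiver observes, in unit noise, the sum of $N$ codewords from independent i.i.d. Gaussian codebooks. Let $u_j$ be the total received power of codewords $j+1,\dots,N$. The receiver can reliably decode the first $k$ codewords if, for each $j\le k$, the rate of codebook $j$ is zero or is less than
$$
\log\frac{1+u_{j-1}}{1+u_j}. \tag{2}
$$
This is the point-to-point coding theorem applied $k$ times. Once the earlier codewords are subtracted, codeword $j$ has power $u_{j-1}-u_j$ and faces Gaussian noise of power $1+u_j$.

## III. Main Result

Put $a_i=|h_{is}|^2$ and $b_i=|h_{id}|^2$, and number the relays so that $a_1\le\dots\le a_N$. For $0\le k\le N$, let
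$$
A_k=\sum_{i\le k}a_i,\qquad B_k=\sum_{i>k}b_i,\qquad
\alpha_k=\log\Big(1+\frac{A_k}{N}\Big),\qquad \beta_k=\log(1+B_k), \tag{3}
$$
so that $\alpha_0=\beta_N=0$. Define
$$
R=\min_{0\le k\le N}(\alpha_k+\beta_k). \tag{4}
$$

**Theorem 1.** *In every single-antenna $N$-relay Gaussian diamond network,*
$$
R_{PDF}\ \ge\ R\ \ge\ \overline C-2\log N .
$$

This gives [3, Theorem 3.3] with the same strategy and the same constant, for all $N$, all gains and all SNRs.

**Theorem 2.** *In every such network, noisy network coding with quantizers that depend on the channel gains achieves*
$$
R_{NNC}\ \ge\ R-1\ \ge\ \overline C-2\log N-1 .
$$

This implies the gap $\log(N+1)+\log N+1$ of the companion result [3, Theorem 3.1].

**Remark.** Our proofs order the relays by a scalar gain. They do not cover the multiple-antenna extensions that [3] records in separate remarks.

## IV. Partial Decode and Forward

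We prove Theorem 1 in three steps.

**Step 1: the cuts.** Take $\Lambda=\{k+1,\dots,N\}$ in (1). Given $X_{\overline\Lambda}$, observing $Y_d$ is equivalent to observing $S=\sum_{i>k}h_{id}X_i+Z$. Since conditioning does not increase entropy, the mutual information across this cut is at most
$$
\big[h(Y_1,\dots,Y_k)-h(Z_1,\dots,Z_k)\big]+\big[h(S)-h(Z)\big].
$$
The covariance of $(Y_1,\dots,Y_k)$ is the identity plus a matrix of rank at most one and trace at most $A_k$, so its determinant is at most $1+A_k$. By Cauchy–Schwarz, $\mathbf E|S|^2\le 1+NB_k$. Gaussian variables maximize entropy for a given covariance, so
$$
\overline C\le\log(1+A_k)+\log(1+NB_k)\le\alpha_k+\beta_k+2\log N .
$$
Minimizing over $k$ gives $R\ge\overline C-2\log N$.

**Step 2: the first hop.** Fix $\varepsilon\in(0,1)$, and lay out the bits of a message of rate $(1-\varepsilon)R$ evenly along the interval $(0,R]$. Up to rounding by one bit per block, a subinterval of length $\ell$ holds a submessage of rate $(1-\varepsilon)\ell$. Set
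$$
q_k=\frac{N-k}{N+A_k},\qquad\text{so that}\qquad 1=q_0>q_1>\dots>q_N=0 . \tag{5}
$$
The source sends the sum of $N$ Gaussian codewords. Codeword $k$ has power $q_{k-1}-q_k$ and carries whichever message bits lie in $(\alpha_{k-1},\alpha_k]$. The total power is $1$.

Since $A_k=A_{k-1}+a_k$, the fractions
$$
1+a_kq_{k-1}=\frac{N+A_k+(N-k)a_k}{N+A_{k-1}},\qquad
1+a_kq_k=\frac{N+A_k+(N-k)a_k}{N+A_k}
$$
have the same numerator. Therefore
$$
\log\frac{1+a_kq_{k-1}}{1+a_kq_k}=\alpha_k-\alpha_{k-1}. \tag{6}
$$
Because $q_{k-1}>q_k$, the left side does not decrease when the factor $a_k$ is replaced by $a_i\ge a_k$. At relay $i$ we have $u_k=a_iq_k$, so condition (2) holds there for all codewords $k\le i$. Hence **relay $i$ decodes every message bit in $(0,\alpha_i]$.**

**Step 3: the second hop.** Set $t_k=\max\{0,\,R-\beta_k\}$. The $\beta_k$ are nonincreasing, and $R-\beta_k\le\alpha_k$ by (4). It follows that
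$$
0=t_0\le t_1\le\dots\le t_N=R,\qquad t_k\le\alpha_k,\qquad t_k-t_{k-1}\le\beta_{k-1}-\beta_k . \tag{7}
$$
Let $W_k$ consist of the bits in $(t_{k-1},t_k]$. These pieces partition the message, and relay $k$ knows $W_k$ because $t_k\le\alpha_k$.

Each relay sends its piece using its own unit-power Gaussian codebook. At the destination $u_k=B_k$, so the threshold (2) for $W_k$ is $\beta_{k-1}-\beta_k$. By (7), the destination decodes all the pieces.

Thus the rates $(1-\varepsilon)(t_k-t_{k-1})$ form a point of $\mathcal C_{BC}\cap\mathcal C_{MAC}$ with sum $(1-\varepsilon)R$. Letting $\varepsilon\to0$ gives $R_{PDF}\ge R$. ∎

### A. Discussion

Identity (6) takes the place of duality. The rates $\alpha_k-\alpha_{k-1}$ form one corner point of the equal-power dual MAC used in [3], and (5) gives the broadcast powers that correspond to that point under the transformation of [4].

One corner point suffices because the layers sent by the source need not coincide with the pieces forwarded by the relays. A relay may forward bits from the layer of any weaker relay. Matching the two hops then amounts to comparing the endpoints $t_k$ and $\alpha_k$, which takes the place of polymatroid intersection.

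For an example, let $a_k=a^k$ with $N$ fixed and $a$ large. By (5), codeword $k\ge2$ has power close to $(N-k+1)/a^{k-1}$. By (6), it supports a rate close to $\log a$, while the first codeword supports about $\log a-\log N$. After the numbering is reversed, this is the allocation that Chern and Özgür give for this example in [3, Section V-A]. Formula (5) extends it to arbitrary gains.

## V. Noisy Network Coding

We now prove Theorem 2. By [2, Theorem 1], for independent inputs meeting the power constraints and any test channels $p(\hat y_k\mid y_k,x_k)$, noisy network coding achieves every rate below
$$
R_{NNC}=\min_{\Lambda\subseteq\mathcal N}\Big[I(X_s,X_\Lambda;Y_d,\hat Y_{\overline\Lambda}\mid X_{\overline\Lambda})-I(Y_\Lambda;\hat Y_\Lambda\mid X_s,X_{\mathcal N},\hat Y_{\overline\Lambda},Y_d)\Big].
$$
Take unit-variance Gaussian inputs and $\hat Y_k=\sqrt{w_k}\,Y_k+\sqrt{1-w_k}\,\hat Z_k$, where $0\le w_k<1$ and the $\hat Z_k$ are independent unit-variance Gaussian noises. Then $\hat Y_k$ observes $X_s$ at SNR $w_ka_k$, and $I(Y_k;\hat Y_k\mid X_s)=-\log(1-w_k)$. The two hops are independent, so the bracket equals $\log V(\Lambda)$, where
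$$
V(\Lambda)=\Big(1+\sum_{k\notin\Lambda}w_ka_k\Big)\Big(1+\sum_{k\in\Lambda}b_k\Big)\prod_{k\in\Lambda}(1-w_k). \tag{8}
$$

**Choice of quantizers.** Let $U_k=1+\sum_{j\le k}w_ja_j$ and $\rho_k=\prod_{j\le k}(1-w_j)^{-1}$, with $U_0=\rho_0=1$. Choose $w_1,\dots,w_N$ in turn so that
$$
\rho_kU_k=2^{t_k}. \tag{9}
$$
This is possible because the left side increases continuously from $2^{t_{k-1}}$ to $\infty$ as $w_k$ runs through $[0,1)$.

**The cuts.** Build up the first sum in (8) in increasing order of $k$, and the second in decreasing order. Just before term $k$ is added, the running total, including the $1$, is at most $U_{k-1}$ in the first case and $1+B_k$ in the second. Together with (7), this gives
$$
1+\sum_{k\notin\Lambda}w_ka_k\ge\prod_{k\notin\Lambda}\frac{U_k}{U_{k-1}},\qquad
1+\sum_{k\in\Lambda}b_k\ge\prod_{k\in\Lambda}\frac{1+B_{k-1}}{1+B_k}\ge\prod_{k\in\Lambda}2^{t_k-t_{k-1}} .
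$$
By (9), $(1-w_k)2^{t_k-t_{k-1}}=U_k/U_{k-1}$. Hence $V(\Lambda)\ge U_N=2^R/\rho_N$ for every $\Lambda$, and it remains to show that $\rho_N\le2$.

**The loss.** Put $\delta_k=\rho_k-\rho_{k-1}=w_k\rho_k$. By (9),
$$
2^{t_k}-2^{t_{k-1}}\ge\rho_k(U_k-U_{k-1})=a_k\delta_k .
$$
Summing, and using $2^{t_k}\le 2^{\alpha_k}=1+A_k/N$, we obtain
$$
E_k:=\sum_{j\le k}a_j\Big(\delta_j-\frac1N\Big)\le0\qquad(0\le k\le N).
$$
If $a_j=0$, then $t_j=\alpha_j=0$, so $\rho_j=1$ and $\delta_j=0$. In particular, we are done if every $a_j$ vanishes. Otherwise let $m$ be the first index with $a_m>0$. Summation by parts gives
$$
\sum_{j=m}^N\Big(\delta_j-\frac1N\Big)=\frac{E_N}{a_N}+\sum_{j=m}^{N-1}E_j\Big(\frac1{a_j}-\frac1{a_{j+1}}\Big)\le0 .
$$
Therefore $\rho_N=1+\sum_j\delta_j\le2$, and $R_{NNC}\ge R-1$. ∎

**Remark.** The argument in [3] substitutes $w_k=1/(N+1)$ into (8). It is shorter than the one above and needs no channel knowledge at the relays. Its estimate $(1+1/N)^N\le e$, however, makes the final constant in the gap one nat. The purpose of this section is to obtain that constant in bits.

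## VI. Conclusion

For the single-antenna Gaussian diamond network, the $2\log N$-bit guarantee of partial decode-and-forward follows from $N+1$ cuts and two explicit choices: the power levels $(N-k)/(N+A_k)$ and the message breakpoints $\max\{0,R-\beta_k\}$. The same breakpoints determine quantizers with which noisy network coding comes within $2\log N+1$ bits of the cutset bound. We do not know a comparably direct argument for multiple antennas, where the relays have no natural order.
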